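# The Complexity of Edge Counting Beyond Eulerian State Spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** domain properties (distance from being Eulerian); real-time search algorithms (edge counting, rotor walks, random walks); testbeds (reset state space, quicksand state space).

## Abstract

Koenig and Simmons proved that edge counting reaches a goal state of a Eulerian state space within $eg-g^2$ action executions, where $e$ is the number of actions and $g$ is the goal distance of the start state. In this report, we remove the Eulerian assumption. Suppose that the state space becomes Eulerian when $k$ actions are deleted. For every $k$, we show that the exact worst case is attained by a generalized reset state space. Edge counting needs at most $e\,((d+2k)/(k+1))^{k+1}$ action executions if all goal distances are at most $d$, and we determine the best possible coefficient of $e$ exactly. For fixed $k$, $n$ states, and no parallel actions, the worst case is $(4+o(1))(n/(k+3))^{k+3}$. The expected performance of random walks has the same extremal values. Finally, for every individual undirected state space, we replace the bound $eg-g^2$ with an exact formula.

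## 1 Introduction

Real-time search algorithms [Korf, 1990] alternate between a small amount of planning and the execution of an action. One of the simplest is edge counting, which always executes a least used action of its current state. If it takes the actions of each state in a fixed cyclic order, it is known as a rotor walk. Performance guarantees have been obtained for

- **Eulerian state spaces.** [Koenig and Simmons, 1996] proved the tight bound $eg-g^2$, which is $O(n^3)$ for $e\le n^2$. Bounds of the form "number of actions times diameter" hold for covering the state space as well [Yanovski *et al.*, 2003], [Florescu *et al.*, 2016].
- **Undirected state spaces.** Here the worst-case time for covering all actions is known up to constant factors [Bampas *et al.*, 2009], [Friedrich and Sauerwald, 2010].
- **General state spaces.** [Holroyd and Propp, 2010] bounded the performance of rotor walks in terms of the hitting times of random walks. Both can be exponential, as the "reset" and "quicksand" state spaces of [Koenig and Simmons, 1996] show.

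These results do not say how quickly the guarantee deteriorates when a domain is only approximately Eulerian. Consider, for example, the task of building a tower from identical blocks by adding or removing one block at a time. This domain is undirected and therefore easy to search. If the tower can also be knocked down at every height, the search can take exponential time. What happens if it can be knocked down at only $k$ heights? Can $k$ additional actions do more harm in some other domain?

We answer both questions. We call the number of actions that must be deleted to make a state space Eulerian its *surplus*. We show that variants of the tower domain, which we call reset chains, are exactly the worst state spaces of a given surplus (Theorem 1). We then find the worst heights for the knock-down actions (Theorem 2) and show that each unit of surplus costs one factor of $n$ (Theorem 3). We are not aware of an earlier polynomial bound even for surplus one. We also determine the worst-case performance in each undirected state space exactly (Theorem 4).

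Our extremal results apply to random walks too (Theorem 5). They extend the bound $ed$ for Eulerian state spaces [Aleliunas *et al.*, 1979], [Koenig and Simmons, 1996] and the asymptotic bound $4n^3/27$ for undirected graphs [Brightwell and Winkler, 1990]. A related extremal result, for regular Eulerian graphs, is due to [Pymar and Sousi, 2013].

The proofs count executions across cuts that are defined by the execution counts themselves. This device is familiar from rotor walks on undirected graphs [Yanovski *et al.*, 2003], [Dereniowski *et al.*, 2016]. Our main step is to choose the cuts adaptively, so that they turn an arbitrary run into a reset chain that is at least as hard. We credit other borrowed ideas where we use them.

## 2 Notation

We follow the notation of [Koenig and Simmons, 1996]. A state space has a finite set $S$ of $n$ states, a non-empty set $G$ of goal states, and a start state $s_{start}\notin G$. Each state $s$ has a finite set $A(s)$ of actions, and $a\in A(s)$ leads to $succ(s,a)$. The sets $A(s)$ are disjoint. Loops and parallel actions are allowed.

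There are $e$ actions in total, of which $m$ belong to non-goal states. The goal distance of $s$ is $gd(s)$. We write $g:=gd(s_{start})$ and assume that the depth $d:=\max_s gd(s)$ is finite. The expression $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise.

An action *leaves* a set of states if it starts inside the set and ends outside, and *enters* the set in the opposite case. A state space is *Eulerian* if, at each state, equally many actions start and end. We do not require connectivity. In a Eulerian state space, every set of states is entered and left by equally many actions. A state space is *undirected* if, for all states $s$ and $s'$, there are as many actions from $s$ to $s'$ as from $s'$ to $s$.

**Definition 1** *The **surplus** of a state space is the smallest number of actions whose deletion makes it Eulerian.*

Every state space has a surplus, since one may delete all actions. Goal distances always refer to the state space before the deletion.

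A *unit flow* is a function $f$ on the actions that vanishes on the actions of goal states and satisfies

$$\sum_{a\text{ starts in }s}f(a)-\sum_{a\text{ ends in }s}f(a)=[s=s_{start}]\qquad\text{for all }s\notin G .$$

## 3 Algorithms and Performance Measures

Edge counting keeps a value $V(a)$, initially zero, for every action. Until its current state $s$ is a goal state, it performs the following two steps and then executes $a$.

| Edge Counting | |
|---|---|
| action selection step | $a:=$ any action in $A(s)$ with the smallest value |
| value update step | $V(a):=V(a)+1$ |

A *run* is the sequence of executed actions for some way of breaking ties. Every run reaches a goal state [Koenig and Simmons, 1996, Theorem 4]. Its final values form a unit flow, and their sum is the length of the run.

We write $W$ for the length of a longest run in a given state space. We write $H$ for the expected number of action executions of a random walk, which selects actions uniformly at random until it reaches a goal state.

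## 4 Worst-Case Results

We first consider all state spaces, classified by their surplus, and then individual undirected state spaces. The appendices contain the supporting results and do not depend on the theorems of the main text.

### 4.1 General State Spaces

#### 4.1.1 Reset Chains

**Definition 2** *A **reset chain** has states $0,1,\dots,D$, goal state $0$, and a start state $\gamma\ge1$. It has parameters $b_i\in\{0,1\}$ and $k_i\ge0$ for $1\le i<D$, and $r\ge 1$. We put $b_0:=1$. Its actions are the following.*

- *Each state $i\ge1$ has one forward action, which leads to $i-1$.*
- *Each state $i<D$ with $b_i=1$ has one backward action. It leads to the smallest $j$ with $i<j<D$ and $b_j=1$, or to $D$ if there is no such $j$.*
- *Each state $i$ with $1\le i<D$ has $k_i$ reset actions, which lead to $D$.*
- *State $D$ has $r-1$ loops.*

Without its reset actions, a reset chain is a union of cycles that share no actions. Its surplus is therefore at most $\sum_i k_i$. Let $p(i)$ be the largest $l\le i$ with $b_l=1$, and define

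$$x_0:=0,\qquad x_{i+1}:=[i<\gamma]+x_{p(i)}+\sum_{l=1}^{i}k_lx_l\quad(0\le i<D).\tag{1}$$

The *cost* of the reset chain is

$$T:=\sum_{i=1}^{D-1}(1+b_i+k_i)\,x_i+r\,x_D .$$

**Theorem 1** *Fix integers $m,d,g\ge1$ and $k\ge0$. Consider all state spaces with at most $m$ actions in non-goal states, depth at most $d$, $gd(s_{start})\le g$, and surplus at most $k$. The maximum of $W$ over these state spaces equals the largest cost of a reset chain with at most $m$ actions in non-goal states, $D\le d$, $\gamma\le g$, and $\sum_ik_i\le k$.*

**Proof:** By Theorem 7 in Appendix A, no run is longer than this largest cost.

Conversely, each of these reset chains is one of the state spaces under consideration. Give every action of state $i$ the value $x_i$. The only action that leaves $\{i+1,\dots,D\}$ is the forward action of $i+1$. The actions that enter this set are the backward action of $p(i)$ and the reset actions of $1,\dots,i$. Thus, (1) says that the net flow out of the set is $[i<\gamma]$. Subtracting the equations for consecutive sets shows that the values form a unit flow. Lemma 4 gives $W\ge H=T$. ■

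The theorem also accommodates a limit of $n$ on the number of states, since this limit forces $d\le n-1$ and a reset chain has only $D+1$ states.

Two results of [Koenig and Simmons, 1996] reappear as opposite ends of this family.

- Let $k=0$. The reset chain supplied by Theorem 7 has strictly increasing $x_i$. By (1), it has all $b_i=1$, $D=\gamma\le g$, and $x_i=i$. Its cost is $(m+1)D-D^2$. Since $m<e$ in Eulerian state spaces, this is at most $eg-g^2$ whenever $g\le e/2$.
- Let $\gamma=D$, and let $b_i=0$ and $k_i=1$ for $1\le i<D$. This is their simple reset state space. It has $x_i=2^{i-1}$ for $i\ge1$ and cost $3\cdot2^{n-2}-2$.

#### 4.1.2 Complexity in Terms of the Depth

For $d\ge2$ and non-negative integers $k_1,\dots,k_{d-1}$, consider the recurrence

$$y_0:=0,\qquad y_{i+1}:=1+y_i+\sum_{l=1}^{i}k_ly_l\quad(0\le i<d).\tag{2}$$

This is (1) with $\gamma=D=d$ and all $b_i=1$. Let $P(d,k)$ be the value of $y_d$ when $k$ reset actions are spread evenly, with the $j$th one in state

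$$1+\left\lfloor \frac{j(d-1)}{k+1}\right\rfloor\qquad(j=1,\dots,k).\tag{3}$$

For example, $P(d,0)=d$, $P(d,1)=d+\lfloor d^2/4\rfloor$, and $P(d,d-1)$ is the Fibonacci number $F_{2d}$. Lemma 6 in Appendix B shows that

$$\left\lfloor\frac{d+k-1}{k+1}\right\rfloor^{k+1}\le P(d,k)\le\left(\frac{d+2k}{k+1}\right)^{k+1}.\tag{4}$$

**Theorem 2** *Let $d\ge2$. In a state space with depth at most $d$ and surplus at most $k$, edge counting executes no action more than $P(d,k)$ times. Hence,*

$$W\le m\,P(d,k)\le e\left(\frac{d+2k}{k+1}\right)^{k+1}.$$

*For every $m\ge2d+k-1$, some such state space has $W\ge(m-2d-k+2)\,P(d,k)$.*

Thus, the coefficient $P(d,k)$ is optimal for all $d$ and $k$.

**Proof:** Consider a run and the reset chain that Theorem 7 assigns to it. No action is executed more than $x_D$ times. Put $k_i:=0$ for $D\le i<d$, increase $k_1$ until $\sum_ik_i=k$, and let $y$ solve (2) for these numbers. Since $y$ is increasing and $p(i)\le i$, induction gives $x_i\le y_i$ for $i\le D$. By Lemma 6, $x_D\le y_d\le P(d,k)$.

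For the lower bound, take the reset chain with $\gamma=D=d$, all $b_i=1$, the reset actions (3), and $r=m-2d-k+2$. It has $m$ actions in non-goal states. As in the proof of Theorem 1, $W\ge H=T\ge r\,P(d,k)$. ■

Any state can be declared the goal. Hence, if edge counting is never stopped, it visits all states of a strongly connected state space with diameter at most $d$ and surplus at most $k$ within $e\,P(d,k)$ action executions.

#### 4.1.3 Complexity in Terms of the Size

**Theorem 3** *Fix $k\ge0$. The maximum of $W$ over the state spaces with $n$ states and surplus at most $k$ is*

$$\bigl(1+O(1/n)\bigr)\frac{n^{k+3}}{(k+1)^{k+1}}$$

*if one requires $e\le n^2$, and*

$$\bigl(4+O(1/n)\bigr)\frac{n^{k+3}}{(k+3)^{k+3}}$$

*if one forbids parallel actions.*

**Proof:** The first claim follows from (4) and Theorem 2 with $d=n-1$. For its lower bound, use the reset chain from that proof with $m=n^2-1$, which has $n$ states and $n^2$ actions.

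Now forbid parallel actions. Let $F$ be a set of at most $k$ actions whose deletion makes the state space Eulerian, and let $n_i\ge 1$ be the number of states with goal distance $i$, for $0\le i\le d$. At most $\sum_i n_i^2$ actions preserve the goal distance. An action can decrease the goal distance by only one, so at most $n_in_{i+1}$ actions leave the set $\{s:gd(s)>i\}$. Consequently, at most $n_in_{i+1}$ actions outside of $F$ enter this set. Every action that changes the goal distance leaves or enters one of these sets. With $z:=\sum_i(n_i-1)=n-d-1$, we obtain

$$e\le k+\sum_{i=0}^d n_i^2+2\sum_{i=0}^{d-1}n_in_{i+1}\le k+z^2+6z+3d+1\le(n-d)^2+6n+k .$$

By Theorem 2, no action is executed more than $(2+d/(k+1))^{k+1}$ times. (If $d=1$, apply the theorem with depth bound 2.) The inequality of arithmetic and geometric means gives

$$4\left(\frac{n-d}{2}\right)^2\left(2+\frac{d}{k+1}\right)^{k+1}\le4\left(\frac{n+2k+2}{k+3}\right)^{k+3}.$$

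The other $6n+k$ actions contribute $O(n^{k+2})$ executions. This proves the upper bound.

For the lower bound, let $\ell:=\lfloor n/(k+3)\rfloor\ge2$. Take the reset chain with $\gamma=D=(k+1)\ell$, $r=1$, all $b_i=1$, and one reset action in each of the states $\ell,2\ell,\dots,k\ell$. Add $n-D-1$ states that form a complete undirected graph together with state $D$. The result has $n$ states, no parallel actions, and surplus at most $k$. The complete graph has at least $2\ell$ states.

By (1), $x_\ell=\ell$ and $x_{(j+1)\ell}\ge\ell\,x_{j\ell}$ for $1\le j\le k$. Thus, $x_D\ge\ell^{k+1}$. The unit flow from the proof of Theorem 1 remains a unit flow if all new actions get the value $x_D$. Lemma 4 gives $W\ge H\ge2\ell(2\ell-1)\ell^{k+1}$, as required. ■

The last example is just an undirected graph with $k$ additional one-way actions.

Suppose that $e\le n^2$ and the permitted surplus $k(n)$ depends on $n$. Theorems 2 and 3 then show that the complexity of edge counting is polynomial if and only if $k(n)$ is bounded, and that it is $2^{o(n)}$ if $k(n)=o(n)$.

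### 4.2 Undirected State Spaces

The bound $eg-g^2$ is attained in some undirected state spaces but is far too large in others. What matters is how close to a goal the search must come in order to reach a state. Let $\varphi(s)$ be the largest $j$ such that some path from $s_{start}$ to $s$, including its ends, contains only states with goal distance at least $j$. Let $\varphi(s):=0$ if $s$ is unreachable. Note that $\varphi\le gd$.

**Theorem 4** *In every undirected state space,*

$$W=g+\sum_{s\in S}\ \sum_{a\in A(s)}\min\bigl(\varphi(s),\varphi(succ(s,a))\bigr).$$

**Proof:** Consider the final values $V$ of a run, and let $h(s)$ be the largest value in state $s$. Lemma 3 with $\delta=0$ implies $h\le gd$.

Let $j\ge0$, and let $U$ be a connected component of the set $\{s:h(s)>j\}$. Equally many actions enter and leave $U$, so Lemma 2(a) gives

$$\sum_{a\text{ leaves }U}(V(a)-j)+\sum_{a\text{ enters }U}(j-V(a))=[s_{start}\in U].$$

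The entering actions start in states with $h\le j$. Together with Lemma 2(b), this shows that all terms on the left are non-negative and that one term of the first sum is positive. There are two consequences.

First, $s_{start}\in U$. Thus, every state with $h>j$ is connected to $s_{start}$ through states with $gd\ge h>j$. This proves $h\le\varphi$.

Second, $U$ is the only component, one action that leaves it has value $j+1$, and all others that leave it have value $j$. Moreover, $j<h(s_{start})\le g$.

Now consider an action from $s$ to $s'$. If $h(s)\le h(s')$, its value is at most $h(s)$. Otherwise, it leaves the set above for $j=h(s')$. Its value is then $h(s')$, except for at most one action for each $j<g$, whose value is larger by one. Summing over all actions proves the upper bound.

For the lower bound, fix a shortest path $Q$ from $s_{start}$ to $G$. For an action $a$ from $s$ to $s'$, put

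$$f(a):=\min(\varphi(s),\varphi(s'))+[a\in Q].$$

The first term is symmetric in $s$ and $s'$, so $f$ is a unit flow. Extending a path to $s$ by $a$ shows that $\varphi(s')\ge\varphi(s)-1$, because $gd(s')\ge gd(s)-1$. Along $Q$, we have $\varphi=gd$. Hence, $f(a)\in\{\varphi(s)-1,\varphi(s)\}$, and $f(a)=\varphi(s)$ if $a\in Q$ or $\varphi(s')\ge\varphi(s)$.

Let $\varphi(s)=j>0$, and take a path from $s_{start}$ to $s$ on which $gd\ge j$. All of its states have $\varphi\ge j$. Follow it backward from $s$ until $\varphi$ exceeds $j$ or $s_{start}$ is reached. By repeating this step, we reach $s_{start}$ without ever decreasing $\varphi$, and we can then follow $Q$. Each action on this route has a positive value that is largest in its state. By Lemma 5, some run ends with $V=f$. ■

For example, take an empty square gridworld whose start and goal states are opposite corners. Then $\varphi=gd$ and $e=g(g+2)$. By symmetry, the minima in Theorem 4 average $(g-1)/2$. Thus, $W$ is exactly half of $eg-g^2$.

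The gap can also be of order $n$. Take a path of about $n/2$ states from the start to the goal, and attach a complete graph on the other states at the neighbor of the goal. Then $W=\Theta(n^2)$, whereas $eg-g^2=\Theta(n^3)$.

## 5 Average-Case Results

[Koenig and Simmons, 1996] observed that the worst case of edge counting resembles the average case of random walks. In the classes of Theorem 1, their maxima are equal.

**Theorem 5** *Theorems 1 and 3 and the bounds on $W$ in Theorem 2 remain true if $W$ is replaced with $H$.*

**Proof:** The upper bounds carry over because $H\le W$ by Lemma 4. All of the lower bounds were proved for $H$. ■

## 6 Another Domain Property

One can also make a state space Eulerian by adding actions. The smallest number that suffices is its *deficiency* $\delta$ [Deng and Papadimitriou, 1990]. Algorithms that build a map can explore strongly connected state spaces with a number of action executions that is polynomial in $\delta$ and linear in $e$ [Fleischer and Trippen, 2005]. For edge counting, we get the following.

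**Theorem 6** *Let $B:=\sum_{i=0}^{d-1}(\delta+1)^i$. Every state space with depth at most $d$ and deficiency at most $\delta$ satisfies $H\le W\le mB$. For every $m>(\delta+2)(d-1)$, some such state space satisfies $W\ge H\ge(m-(\delta+2)(d-1))B$.*

**Proof:** Applying Lemma 3 along shortest paths to $G$ shows that no final value exceeds $B$. Lemma 4 gives $H\le W$.

For the lower bound, take states $0,\dots,d$ with goal $0$ and start $d$. For each $i<d$, include one action from $i+1$ to $i$ and $\delta+1$ actions from $i$ to $i+1$. Add loops to state $d$ until the non-goal states have $m$ actions. Adding $\delta$ actions from $d$ to $0$ would make this state space Eulerian. Give the actions of state $i$ the value $x_i$, where $x_0=0$ and $x_{i+1}=1+(\delta+1)x_i$. This is a unit flow with $x_d=B$, and Lemma 4 applies. ■

For $\delta=1$, this example is a quicksand state space with loops. Thus, a single missing action can make edge counting intractable, while a bounded number of surplus actions cannot.

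## 7 Summary of the Results

The following table applies both to the worst case of edge counting and to the average case of random walks. In the last column, $k$ and $\delta$ are fixed.

| State spaces | Optimal coefficient of $e$ at depth $d$ | Complexity for $e\le n^2$ |
|---|---|---|
| Eulerian (previously known) | $d$ | $\Theta(n^3)$ |
| surplus at most $k$ | $P(d,k)$ | $\Theta(n^{k+3})$ |
| deficiency at most $\delta$, where $\delta\ge1$ | $((\delta+1)^d-1)/\delta$ | $\Theta(n^2(\delta+1)^n)$ |

These results concern the hardest state spaces in each class. A particular state space can be easy despite a large surplus, and our formula for individual state spaces covers only undirected ones. We have also not studied algorithms with larger lookaheads, such as node counting.

## 8 Conclusion

This report determined how the performance of edge counting depends on the distance of a state space from being Eulerian. The cubic bound of Koenig and Simmons is the first in a sequence of tight bounds $\Theta(n^{k+3})$, one for each surplus $k$. The results also support their choice of testbeds: suitably generalized, reset state spaces are the hardest ones of a given surplus, and quicksand state spaces attain the optimal coefficient for a given deficiency. By varying the number of reset actions, one obtains testbeds whose difficulty ranges from polynomial to exponential.

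## References

(Aleliunas *et al.*, 1979) Aleliunas, R.; Karp, R.M.; Lipton, R.J.; Lovász, L.; and Rackoff, C. 1979. Random walks, universal traversal sequences, and the complexity of maze problems. In *Proceedings of FOCS*. 218–223.

(Bampas *et al.*, 2009) Bampas, E.; Gąsieniec, L.; Hanusse, N.; Ilcinkas, D.; Klasing, R.; and Kosowski, A. 2009. Euler tour lock-in problem in the rotor-router model. In *Proceedings of DISC*.

(Brightwell and Winkler, 1990) Brightwell, G. and Winkler, P. 1990. Maximum hitting time for random walks on graphs. *Random Structures and Algorithms* 1(3):263–276.

(De Luca *et al.*, 2021) De Luca, A.; Edson, M.; and Zamboni, L.Q. 2021. Extremal values of semi-regular continuants and codings of interval exchange transformations. arXiv:2105.00496.

(Deng and Papadimitriou, 1990) Deng, X. and Papadimitriou, C.H. 1990. Exploring an unknown graph. In *Proceedings of FOCS*. 355–361.

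(Dereniowski *et al.*, 2016) Dereniowski, D.; Kosowski, A.; Pająk, D.; and Uznański, P. 2016. Bounds on the cover time of parallel rotor walks. *Journal of Computer and System Sciences* 82(5):802–816.

(Fleischer and Trippen, 2005) Fleischer, R. and Trippen, G. 2005. Exploring an unknown graph efficiently. In *Proceedings of ESA*. 11–22.

(Florescu *et al.*, 2016) Florescu, L.; Levine, L.; and Peres, Y. 2016. The range of a rotor walk. *American Mathematical Monthly* 123(7):627–642.

(Friedrich and Sauerwald, 2010) Friedrich, T. and Sauerwald, T. 2010. The cover time of deterministic random walks. *Electronic Journal of Combinatorics* 17:R167.

(Holroyd and Propp, 2010) Holroyd, A.E. and Propp, J. 2010. Rotor walks and Markov chains. *Contemporary Mathematics* 520:105–126.

(Koenig and Simmons, 1996) Koenig, S. and Simmons, R.G. 1996. The influence of domain properties on the performance of real-time search algorithms. Technical Report CMU-CS-96-115, Carnegie Mellon University.

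(Korf, 1990) Korf, R.E. 1990. Real-time heuristic search. *Artificial Intelligence* 42(2-3):189–211.

(Pymar and Sousi, 2013) Pymar, R. and Sousi, P. 2013. A permuted random walk exits faster. arXiv:1304.6704.

(Ramharter, 1983) Ramharter, G. 1983. Extremal values of continuants. *Proceedings of the American Mathematical Society* 89:189–201.

(van Aardenne-Ehrenfest and de Bruijn, 1951) van Aardenne-Ehrenfest, T. and de Bruijn, N.G. 1951. Circuits and trees in oriented linear graphs. *Simon Stevin* 28:203–217.

(Yanovski *et al.*, 2003) Yanovski, V.; Wagner, I.A.; and Bruckstein, A.M. 2003. A distributed ant algorithm for efficiently patrolling a network. *Algorithmica* 37:165–186.

## A The Final Values of Edge Counting

In this appendix, $V$ denotes the values at the end of a run. The *height* $h(s)$ is the largest value of an action of $s$. Goal states have height zero, and $h(s_{start})\ge1$. The first lemma restates Lemmas 1 and 2 of [Koenig and Simmons, 1996].

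**Lemma 1** *Every action of $s$ has value $h(s)$ or $h(s)-1$. If $h(s)>0$, the action that was executed last in $s$ has value $h(s)$.*

**Proof:** The executions in $s$ proceed in rounds. Each round uses every action of $s$ once, except that the last round can be incomplete. The number of rounds that were begun is $h(s)$. ■

**Lemma 2** *Let $j\ge0$ be an integer, let $U$ be a non-empty set of states whose heights exceed $j$, and let $q$ be the number of actions that leave $U$. Then:*

*(a) $\sum_{a\text{ leaves }U}V(a)=[s_{start}\in U]+\sum_{a\text{ enters }U}V(a)$.*

*(b) Every action that leaves $U$ has value at least $j$, and there is one with value at least $j+1$. In particular, $q\ge1$.*

*(c) If $u\in U$ has an action that leaves $U$, then $\sum_{a\text{ leaves }U}V(a)\ge h(u)+(q-1)j$.*

Thus, the flow into a set limits the height of every state from which the set can be left.

**Proof:** Part (a) holds because the run ends in a goal state, which is outside of $U$.

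By Lemma 1, all actions of states in $U$ have value at least $j$. The run visits $U$. Let $a^*$ be the action with which it leaves $U$ for the last time, and let $u^*$ be the state of $a^*$. This is the last execution in $u^*$, so $V(a^*)=h(u^*)\ge j+1$. This proves (b).

For (c), let $a\in A(u)$ leave $U$. If $a=a^*$, then $V(a)=h(u)$. Otherwise, $V(a)+V(a^*)\ge(h(u)-1)+(j+1)=h(u)+j$. In both cases, each remaining action that leaves $U$ contributes at least $j$. ■

**Lemma 3** *Suppose that adding at most $\delta$ actions makes the state space Eulerian. If an action leads from $u$ to $v$, then $h(u)\le1+(\delta+1)h(v)$.*

**Proof:** Put $j:=h(v)$. We may assume $h(u)>j$. The action then leaves $U:=\{s:h(s)>j\}$. If $q$ actions leave $U$, at most $q+\delta$ enter it, each with value at most $j$. Lemma 2 gives $h(u)+(q-1)j\le1+(q+\delta)j$. ■

The next lemma is known in substance. Its first part follows the comparison of rotor walks with random walks in [Holroyd and Propp, 2010].

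**Lemma 4** *Every state space satisfies $H\le W$. If a unit flow $f$ is constant on each set $A(s)$, then $H=\sum_af(a)$.*

Thus, one such flow gives a lower bound for both algorithms.

**Proof:** Let $H_s$ be the expected length of a random walk from $s$ to $G$, which is finite because the depth is finite. For $s\notin G$ and $a\in A(s)$, put $c(a):=1+H_{succ(s,a)}-H_s$. Put $c(a):=0$ for the actions of goal states. Conditioning on the first step shows that $\sum_{a\in A(s)}c(a)=0$ for all $s$. Every unit flow $f$ satisfies

$$\sum_af(a)c(a)=\sum_af(a)-H.\tag{5}$$

If $f$ is constant on each $A(s)$, the left side is zero. This proves the second claim.

For the first claim, fix a cyclic order on each $A(s)$. Perform $N$ consecutive searches from $s_{start}$ to $G$ that follow these orders, each continuing the orders where the previous search stopped. Each search on its own is a run of edge counting. The total execution counts of the actions of any one state differ by at most one. Summing (5) over the searches therefore shows that their total length differs from $NH$ by at most $\sum_a|c(a)|$. Hence, $NH\le NW+\sum_a|c(a)|$. Divide by $N$ and let $N\to\infty$. ■

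The following lemma uses the last-exit argument of [van Aardenne-Ehrenfest and de Bruijn, 1951].

**Lemma 5** *Let $f$ be a unit flow with non-negative integer values that differ by at most one within each $A(s)$. Call an action a top action if its value is positive and largest in its state. Suppose that every state with a top action has a path of top actions to $G$. Then some run ends with $V=f$.*

**Proof:** Let $s$ have top actions, with value $M$. Let $last(s)$ be the first action of a shortest path of top actions from $s$ to $G$. Give $s$ a list that consists of $M-1$ rounds of all its actions, followed by one round of its top actions that ends with $last(s)$. Give all other states empty lists. Each action $a$ is listed $f(a)$ times, and following the lists obeys the action selection step.

Suppose that the search is in a non-goal state $s$ whose list is used up. It has then departed from $s$ exactly $\sum_{a\in A(s)}f(a)$ times and arrived at most $\sum_{a\text{ ends in }s}f(a)$ times. But the number of arrivals plus $[s=s_{start}]$ exceeds the number of departures by one. This is impossible for a unit flow. Thus, the search reaches $G$ with $V\le f$.

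The difference $f-V$ is non-negative and is conserved at each non-goal state. Summing over these states shows that it vanishes on the actions that enter $G$. Suppose that it is positive on an action of $s$. Then the list of $s$ is not used up, so it is positive on $last(s)$. The successor under $last(s)$ is therefore not a goal state, and by conservation $f-V$ is positive on one of its actions. We can repeat this argument forever, although following the actions $last(\cdot)$ leads to $G$. This contradiction proves $V=f$. ■

**Theorem 7** *For every run in a state space with surplus at most $k$, there is a reset chain with the following properties.*

1. *It has exactly $m$ actions in non-goal states, $D\le d$, $\gamma\le g$, and $\sum_ik_i\le k$.*
2. *Its numbers (1) satisfy $x_0<x_1<\dots<x_D$, and the run executes no action more than $x_D$ times.*
3. *Its cost is at least the length of the run.*

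**Proof:** Let $F$ be a set of at most $k$ actions whose deletion makes the state space Eulerian. We construct thresholds $x_i$ that divide the states into layers $S_i$ according to their heights. Put $x_0:=0$, $b_0:=1$, and $S_0:=\{s:h(s)=0\}$.

Suppose that $x_0<\dots<x_i$ have been defined. Put $U_i:=\{s:h(s)>x_i\}$ and, if $i\ge1$, $S_i:=U_{i-1}\setminus U_i$. If $U_i$ is empty, put $D:=i$ and stop. This cannot happen for $i=0$, since $s_{start}\in U_0$. Otherwise, if $i\ge1$, define

- $k_i$ as the number of actions in $F$ that lead from $S_i$ to $U_i$, and
- $b_i$ as 1 if some action outside of $F$ leads from $S_i$ to $U_i$, and as 0 if none does.

Let $p(i)$ be the largest $l\le i$ with $b_l=1$, and put

$$x_{i+1}:=[s_{start}\in U_i]+x_{p(i)}+\sum_{l=1}^ik_lx_l.\tag{6}$$

We claim that

$$h(u)\le x_{i+1}\quad\text{for every }u\in U_i\text{ with an action that leaves }U_i.\tag{7}$$

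Let $q$ be the number of actions that leave $U_i$. An action that enters $U_i$ starts in some layer $S_l$ with $l\le i$. It has value at most $x_l$ and ends in $U_i\subseteq U_l$. We distinguish two cases.

- The action is in $F$. Then $l=0$ and its value is zero, or it is one of the actions counted by $k_l$. These actions have total value at most $\sum_{l=1}^ik_lx_l$.
- The action is not in $F$. Then $b_l=1$, so $l\le p(i)$ and its value is at most $x_{p(i)}$. There are at most $q$ such actions, because the state space without $F$ is Eulerian.

Lemma 2 with $j=x_i$ now gives $q\ge1$ and

$$h(u)+(q-1)x_i\le[s_{start}\in U_i]+q\,x_{p(i)}+\sum_{l=1}^ik_lx_l=x_{i+1}+(q-1)x_{p(i)}.$$

Since $x_{p(i)}\le x_i$, this proves (7).

By Lemma 2(b), a state $u$ as in (7) exists. Hence, $x_i<h(u)\le x_{i+1}$, and the construction can continue. The thresholds are strictly increasing integers, so the construction stops, and no height exceeds $x_D$. Let $S_\gamma$ be the layer of $s_{start}$. Then $[s_{start}\in U_i]=[i<\gamma]$, so (6) is the recurrence (1).

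By (7), every action that leaves $U_i$ starts in $S_{i+1}$. An action can therefore lower the layer index by at most one. Since $G\subseteq S_0$, every state in $S_i$ has goal distance at least $i$. The layer $S_D=U_{D-1}$ is not empty. Thus, $D\le d$ and $\gamma\le g$.

Each layer $S_i$ with $1\le i\le D$ has an action to a lower layer, namely any action that leaves $U_{i-1}$. For $i<D$, it also has at least $b_i+k_i$ actions to higher layers. We can therefore mark $1+b_i+k_i$ actions of $S_i$ for each $i$ with $1\le i<D$. Let $r$ be the number of unmarked actions in non-goal states. Then $r\ge1$, since no action of $S_D$ is marked. The numbers $k_i$ count disjoint subsets of $F$, so their sum is at most $k$.

The reset chain with parameters $D$, $\gamma$, $b_i$, $k_i$, and $r$ thus has the first two properties. The marked actions of $S_i$ have values at most $x_i$, and the unmarked actions have values at most $x_D$. The length of the run is therefore

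$$\sum_aV(a)\le\sum_{i=1}^{D-1}(1+b_i+k_i)x_i+r\,x_D=T.\qquad■$$

## B The Worst Placement of Reset Actions

Recurrence (2) can be written as $y_{i+1}=(2+k_i)y_i-y_{i-1}$ for $i\ge1$, so $y_d$ is a semi-regular continuant. [Ramharter, 1983] and [De Luca *et al.*, 2021] used exchange arguments to show that, for two prescribed digit values, such continuants are maximized by evenly spread arrangements. We need a variant in which only the number and the sum of the digits are prescribed. The exchange idea is theirs, and the condition that it produces goes back to Markoff. We give a complete proof of the variant.

**Lemma 6** *Let $d\ge2$. Among all non-negative integers $k_1,\dots,k_{d-1}$ with sum $k$, the placement (3) maximizes $y_d$. The maximum $P(d,k)$ satisfies (4).*

**Proof:** Let

$$L:=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad R:=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

For a word $w$ in these letters, read as a matrix product, put $val(w):=(1,1)\,w\,(1,1)^T$. Multiplying the row vector $(y_i,\,y_i-y_{i-1})$ by $R^{k_i}L$ yields $(y_{i+1},\,y_{i+1}-y_i)$. Hence,

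$$y_d=val(R^{k_1}LR^{k_2}L\cdots LR^{k_{d-1}}).$$

We must maximize $val$ over all words with $d-2$ letters $L$ and $k$ letters $R$. Let $w$ be a maximizer.

*Exchanging two letters.* For a word $z$, put $\rho(z):=\beta_2/\beta_1$, where $\beta=z(1,1)^T$. The empty word has $\rho=1$, and

$$\rho(Lz)=1+\rho(z)>1,\qquad\rho(Rz)=\frac{\rho(z)}{1+\rho(z)}<1.$$

Both expressions increase with $\rho(z)$. Thus, $\rho(z)$ is strictly increasing in the lexicographic order of $zE$, where $E$ is an end marker and $R<E<L$. The same recurrences show that $\alpha=(1,1)u$ satisfies $\alpha_1/\alpha_2=\rho(\tilde u)$, where $\tilde u$ is the reversal of $u$. Since $LR-RL=\mathrm{diag}(-1,1)$,

$$val(uLRz)-val(uRLz)=\alpha_2\beta_2-\alpha_1\beta_1,$$

which has the sign of $\rho(z)-\rho(\tilde u)$. Therefore,

$$w=uLRz\ \text{ implies }\ zE\ge\tilde uE,\qquad w=uRLz\ \text{ implies }\ zE\le\tilde uE.\tag{8}$$

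*Partial sums.* The word $EwE$ has length $N:=d+k$. Give $L$ the weight $k+1$, give $R$ the weight $k+1-N=-(d-1)$, and give $E$ the mean of these two weights. Let $\eta_t$ be the total weight of the first $t$ letters. Then $\eta_0=\eta_N=0$ and $|\eta_1|=|\eta_{N-1}|<N/2$. If $r_t$ is the number of letters $R$ among the first $t$ letters, then

$$\eta_t=t(k+1)-N/2-Nr_t\qquad(0<t<N).\tag{9}$$

Call $t$ a *peak* if letters $t$ and $t+1$ are $LR$, and a *valley* if they are $RL$. For such a $t$, put $J:=\min(t,N-t)$ and $\sigma_j:=\eta_{t-j}+\eta_{t+j}$ for $1\le j\le J$. The difference $\sigma_j-\sigma_{j-1}$ is the weight of letter $t+j$ minus the weight of letter $t-j+1$. By (8), the first change in $\sigma_1,\dots,\sigma_J$, if there is one, is an increase at a peak and a decrease at a valley.

At a peak, $\sigma_1=2\eta_t-N$. An end marker is involved exactly when $j=J$. Hence, one of the following holds.

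- (i) For some $j<J$, $\sigma_j=\sigma_1+N=2\eta_t$.
- (ii) $\sigma_1=\dots=\sigma_{J-1}$ and $\sigma_J=\sigma_1+N/2$.
- (iii) $\sigma_1=\dots=\sigma_J$. Both end markers are then reached together, so $\sigma_J=\eta_0+\eta_N=0$.

The same statements hold for $-\eta$ at a valley.

*All partial sums satisfy $|\eta_t|\le N/2$.* Suppose that the maximum of $\eta$ is at least $N/2$, and let $t$ be the first index that attains it. Then $t$ is a peak. Case (i) is impossible, because it would force $\eta_{t-j}=\eta_t$. In case (ii), one term of $\sigma_J$ is zero, so $2\eta_t-N/2=\sigma_J\le\eta_t$. In case (iii), $2\eta_t-N=0$. In both cases, $\eta_t\le N/2$. The argument for the minimum is symmetric.

*The values $N/2$ and $-N/2$ do not both occur.* Put $\nu:=N/\gcd(N,k+1)\ge2$. By (9) and the previous step, $|\eta_t|=N/2$ holds exactly for the multiples $t$ of $\nu$ with $0<t<N$. Suppose that both signs occur and that the negative one occurs first; the other case is symmetric. Let $t=c\nu$ be the first index with $\eta_t=N/2$, so that $c\ge2$.

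As before, case (ii) or (iii) holds at $t$. Thus, $\sigma_1=\dots=\sigma_{J-1}=0$ and $\sigma_J\ge0$. If $J<t$, then $J=N-t$ is a positive multiple of $\nu$, and $\sigma_J=\eta_{t-J}+\eta_N=-N/2$, which is impossible. Hence, $J=t$. The vanishing sums then give $\eta_{i\nu}=N/2$ for $c\le i\le2c-1$.

Now consider the valley $t':=(c-1)\nu$ and its sums $\sigma'_j=\eta_{t'-j}+\eta_{t'+j}$ for $1\le j\le t'$. Let $j<t'$. If $\nu$ divides $j$, the two terms of $\sigma'_j$ are $-N/2$ and $N/2$. If not, both have absolute value below $N/2$, and their sum is a multiple of $N$ by (9). In both cases, $\sigma'_j=0$. However, $\sigma'_{t'}=\eta_0+\eta_{(2c-2)\nu}=N/2$. The first change at this valley is an increase, which is a contradiction.

*Identifying a maximizer.* Reversing $w$ preserves its value: transposition reverses the word and exchanges $L$ with $R$, and swapping the two coordinates exchanges them back. Reversal replaces $\eta_t$ with $-\eta_{N-t}$. We may therefore assume that $-N/2<\eta_t\le N/2$ for all $t$. By (9),

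$$r_t=\lceil t(k+1)/N\rceil-1\qquad(0<t<N).$$

The $j$th letter $R$ is thus at position $\lfloor jN/(k+1)\rfloor+1$. It is preceded by one end marker, $j-1$ letters $R$, and $\lfloor j(d-1)/(k+1)\rfloor$ letters $L$. This is the placement (3).

*The estimates (4).* Write an arbitrary word as $L^{a_0}RL^{a_1}\cdots RL^{a_k}$ with $\sum_ja_j=d-2$. The coordinates of $(1,1)L^{a_0}$ sum to $a_0+2$. Consider a positive row vector with first coordinate $\xi$ and coordinate sum $\tau$. Multiplication by $RL^a$ changes its coordinate sum to $\xi+(a+1)\tau$, which lies between $(a+1)\tau$ and $(a+2)\tau$. The value of the word therefore lies between $\prod_j(a_j+1)$ and $\prod_j(a_j+2)$.

The inequality of arithmetic and geometric means now gives the upper bound in (4). Choosing all $a_j\ge\lfloor(d-2)/(k+1)\rfloor$ gives the lower bound. ■
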